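\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\from}{\mathrel{{:}{-}}}

\begin{document}

\title{Gluing the Answer Sets of a Hybrid ASP Program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The answer sets of a Hybrid Answer Set Programming (Hybrid ASP) program can be
split along time. We ask what other laws they obey. Allowing infinitely many
rules, and arbitrary functions as algorithms, we show that an accessibility
condition and one gluing law characterize, up to a renaming of states, the
families of answer sets of programs of arity at most $n$, for every $n\geq2$.
When time is well-ordered and all initial positions have time $0$, a finite
program exists exactly when, in addition, the number of states per position and
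a certain chromatic number are bounded. For an explicitly listed family with one
initial position, realizability up to renaming is decidable in polynomial time
for each fixed $n\geq2$, while realizability without renaming is NP-complete
already for two atoms.
\end{abstract}

Hybrid ASP \cite{BR} extends Answer Set Programming (ASP) with rules that call
outside algorithms and derive atoms at positions ordered by time. Brik
\cite{Brik} adapted the Splitting Set Theorem \cite{LT} to this setting and used
it to construct answer sets one time step after another. Splitting constrains
what a program can express: if all initial positions have time $0$, an answer
set cut off at any time is again an answer set. This paper asks for the converse.
\emph{What, besides splitting, must a family of sets satisfy in order to be the
family of answer sets of a Hybrid ASP program?}

For normal programs over finitely many atoms the corresponding answer is well
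known. The nonempty families of stable models are the nonempty antichains, and
no auxiliary atoms are needed to realize them (see \cite{EFPTW}, and \cite{MTT}
for default logic). This does not carry over. A Hybrid ASP answer set need not
contain every position that its rules propose, so one answer set can include
another. Also, a rule inspects at most one position at each time, although an
answer set may contain many.

We prove that answer sets can be glued together whenever no short, time-ordered
sequence of states forbids it. We then prove that, apart from accessibility from
the initial condition, this is the only law, provided that states may be renamed,
programs may be infinite and rules with two blocks are available. Time and the
initial condition are arbitrary here. It follows that the arity hierarchy is
strict, however many auxiliary atoms are used. For finite programs, with
well-ordered time and initial positions at time $0$, we again obtain an exact
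characterization. It involves a chromatic number, which accounts for another
difference from ASP: deciding whether a listed family is literally a family of
answer sets is NP-complete.

We know of no earlier characterization for Hybrid ASP. The closest results
concern other formalisms. Dunne, Dvo\v{r}\'ak, Linsbichler and Woltran \cite{DDLW}
describe the admissible sets of argumentation frameworks by closure under those
unions in which all pairs are compatible, and our gluing law is a timed relative
of their condition. An arity hierarchy for collective attacks is proved in
\cite{DFW}. The separation of consistency from enabling comes from Winskel's event
structures \cite{Win}. Realizing a set system by way of its conjunctive normal
form is an idea that van Glabbeek and Plotkin \cite{GP} use for Petri nets.

Section 1 reviews Hybrid ASP. Section 2 proves the Gluing Theorem and its
converse, and Section 3 treats finite programs. Section 4 applies the results to
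recognizing families of answer sets, and Section 5 concludes.

\section{Review of Hybrid ASP}

We use the semantics of \cite{BR,Brik}, without classical negation. Let $S$ be a
set of generalized positions, called \emph{positions} for short. Each $p\in S$ has
a real time $t(p)\geq0$. An \emph{initial condition} $J\subseteq S$ is fixed
throughout. For a set $At$ of atoms and $M\subseteq At\times S$ put
\[
M_p=\{a:(a,p)\in M\},\qquad GP_J(M)=J\cup\{p:M_p\neq\emptyset\}.
\]
A \emph{block} $B$ is a finite, possibly empty, list of atoms and expressions
$not\ b$. A set of atoms satisfies $B$ if it includes the set $B^+$ of unnegated
atoms of $B$ and contains none of the negated ones. \emph{Advancing} and
\emph{stationary} rules of \emph{arity} $k\geq1$ have the respective forms
\[
a\from B_1;\dots;B_k:A,O
\qquad\text{and}\qquad
a\from B_1;\dots;B_k:H,O.
\]
The constraint set $O$ consists of tuples $(p_1,\dots,p_k)$ with
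$t(p_1)<\dots<t(p_k)$. (The review in \cite{Brik} states this only for advancing
rules, but the algorithm there relies on it for both kinds.) The advancing
algorithm $A$ sends each tuple in $O$ to a set of positions later than $p_k$.
The boolean algorithm $H$ sends it to true or false. As in \cite{Brik}, the
algorithms are arbitrary functions. A \emph{program} is a set of rules, and it is
\emph{finite} if it has finitely many rules.

An \emph{instance} of a rule consists of the rule, a tuple
$(p_1,\dots,p_k)\in O$ and a \emph{target} $q$. For an advancing rule we require
$q\in A(p_1,\dots,p_k)$. For a stationary rule we require that $q=p_k$ and that
$H(p_1,\dots,p_k)$ is true. The \emph{sites} of the instance are
$p_1,\dots,p_k,q$, and its \emph{conclusion} is $(a,q)$. It is \emph{ready} in
$N\subseteq At\times S$ if $p_i\in GP_J(N)$ and $B_i^+\subseteq N_{p_i}$ for all
$i$.

In these terms, the reduct of a program over $M$ keeps the instances whose sites
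lie in $GP_J(M)$ and for which no negated atom of any $B_i$ is in $M_{p_i}$.
Starting from $\emptyset$, one adds at each stage the conclusions of all kept
instances that are ready. The set $M$ is an \emph{answer set} if it is the union
of these stages.

We will specify programs by listing instances. Instances of the same kind with
the same head and blocks can be merged into one rule by collecting their tuples
and targets. Thus finitely many atoms and bounded arity give a finite program.

Let $n\in\{1,2,\dots,\infty\}$, and let $R$ be a set of pairs of times $(s,s')$
with $s<s'$. We write $\Prog(n,R)$ for the class of programs, over any set of
atoms, whose rules have arity at most $n$ and whose advancing instances satisfy
$(t(p_k),t(q))\in R$. The main cases are $R_<$, the set of all such pairs, and
$R_1=\{(i,i+1):i\in\mathbb{N}\}$. With integer times, $R_1$ gives the programs
treated by the algorithm of \cite{Brik}, for $\Delta t=1$. Every program belongs
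to $\Prog(\infty,R_<)$.

\section{The Gluing Theorem for Hybrid ASP and Its Converse}

A \emph{hybrid state} is a pair $(p,\sigma)$ with $p\in S$ and
$\sigma\subseteq At$, where $\sigma\neq\emptyset$ unless $p\in J$. To speak of
hybrid states without naming their atoms, we use a set $E$ of \emph{events} with
a map $\pos:E\to S$. Put $t(e)=t(\pos(e))$, and call $e$ \emph{initial} if
$\pos(e)\in J$. A \emph{fragment} is a set of events with distinct positions. A
\emph{history} is a fragment $X$ with $J\subseteq\pos(X)$. We write
\[
X_{<e}=\{f\in X:t(f)<t(e)\}.
\]
Hybrid states are themselves events. We identify $M\subseteq At\times S$ with the
history $\{(p,M_p):p\in GP_J(M)\}$.

A \emph{family} is a set $\F$ of histories, and its set of events is
$E=\bigcup\F$. A program \emph{realizes} $\F$ if there is an injective,
position-preserving map $\rho$ from $E$ to hybrid states such that the answer
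sets are exactly the sets $\rho(X)$ with $X\in\F$. This is what we mean by a
renaming of states. It adds no positions, and it gives each event the same atoms
in all histories.

Fix $n$ and $R$. A \emph{link} is a nonempty finite set of events
$e_1,\dots,e_k$ with $t(e_1)<\dots<t(e_k)$ such that
\[
k\leq n,\qquad\text{or}\qquad k=n+1\ \text{ and }\ (t(e_n),t(e_{n+1}))\in R.
\]
That is, a link is a set of events that one instance of a rule could involve. A
link is \emph{allowed} if it is contained in a member of $\F$. An event $e$ is
\emph{enabled} in a fragment $X$ if there is $Y\in\F$ with $e\in Y$ and
$Y_{<e}\subseteq X$. A history $X$ is \emph{accessible} if for each $e\in X$ there
are $e_0,\dots,e_m=e$ in $X$, with $m\geq0$, such that $e_0$ is initial and
$(t(e_i),t(e_{i+1}))\in R$ for $i<m$. We consider two conditions on $\F$.

\begin{itemize}
\item \textbf{Access.} Every member of $\F$ is accessible.
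\item \textbf{Gluing.} If $X\subseteq E$ is a history, every link contained in $X$
is allowed, and every event of $X$ is enabled in $X$, then $X\in\F$.
\end{itemize}

Different links and events of $X$ may be witnessed by different members of $\F$.
Splitting along time is the case of a single witness. Indeed, call a history
$X\subseteq Y$ a \emph{past} of $Y$ if $Y_{<e}\subseteq X$ for all $e\in X$. Then
Gluing implies that every past of a member of $\F$ is in $\F$.

\medskip
\textbf{Theorem 1.} \emph{(The Gluing Theorem for Hybrid ASP). The family of
answer sets of any program in $\Prog(n,R)$ satisfies Access and Gluing.}
\medskip

For the proof, fix such a program and let $X$ be a fragment of hybrid states. An
instance is \emph{active} in $X$ if its sites lie in $\pos(X)$ and the state of
$X$ at $p_i$ satisfies $B_i$ for every $i$. Call $X$ \emph{closed} if the
conclusion of every active instance holds in $X$. Let $D(X)\subseteq At\times S$
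be obtained from $\emptyset$ in stages, by adding the conclusions of active
instances as they become ready. Call $X$ \emph{founded} if
$\sigma\subseteq D(X)_p$ for all $(p,\sigma)\in X$.

\emph{A history is an answer set iff it is closed and founded.} To see this, note
that an instance active in an answer set is kept in the reduct and is ready at
some finite stage. So answer sets are closed. If $M$ is closed, induction shows
that every stage of the computation for the reduct lies in $M$ and uses only
active instances. That computation therefore yields $D(M)\subseteq M$, with
equality iff $M$ is founded.

\medskip
\textbf{Lemma 1.} \emph{Let $X$ and $Y$ be fragments of hybrid states.}
\begin{enumerate}
\item[(a)] \emph{If $X\subseteq Y$, an instance with all its sites in $\pos(X)$ is
active in $X$ iff it is active in $Y$. In particular $D(X)\subseteq D(Y)$.}
\item[(b)] \emph{If $e=(p,\sigma)\in Y$, then $D(Y)_p=D(Y_{<e}\cup\{e\})_p$.}
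\item[(c)] \emph{If every link contained in $X$ is contained in an answer set,
then $X$ is closed.}
\end{enumerate}

\emph{Proof.} Part (a) follows from the definitions. For (b), let
$Q=\pos(Y_{<e}\cup\{e\})$. An instance active in $Y$ with its target in $Q$ has
all its sites in $Q$, since its other sites are strictly earlier than its target.
By induction, the two computations agree on $At\times Q$ at each stage. For (c),
take an instance active in $X$. The states of $X$ at its sites form a link, which
lies in some answer set. The instance is active in that answer set, so its head
belongs to the state at its target. $\square$

\medskip
\emph{Proof of Theorem 1.} Let $X$ be an answer set and
$q\in\pos(X)\setminus J$. No stationary instance with target $q$ is ready until
some atom has been derived at $q$. So the first atom at $q$ comes from an
advancing instance. Its position $p_k$ lies in $\pos(X)$, satisfies
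$(t(p_k),t(q))\in R$, and either is in $J$ or received an atom at an earlier
stage. Access follows by induction on the stage.

Now let $X$ satisfy the hypotheses of Gluing. It is closed by Lemma 1(c). Given
$e=(p,\sigma)\in X$, choose an answer set $Y$ with $e\in Y$ and
$Y_{<e}\subseteq X$. By Lemma 1(b) and (a),
\[
\sigma=D(Y)_p=D(Y_{<e}\cup\{e\})_p\subseteq D(X)_p.
\]
So $X$ is founded. $\square$

\medskip
We argued directly because Theorem 1 of \cite{Brik} needs an additional hypothesis
when a splitting set separates atoms at one position. For example, let $J=\{o\}$,
and let two advancing rules with empty bodies lead from $o$ to $p$, with heads $a$
and $b$. Then $U=\{(a,p)\}$ is a splitting set, $\emptyset$ is an answer set of the
bottom, and $\{(b,p)\}$ is an answer set of the resulting top. But $\{(b,p)\}$ is
not an answer set of the program. Our arguments keep each hybrid state whole.

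We turn to the converse of Theorem 1.

\medskip
\textbf{Theorem 2.} \emph{(The Representation Theorem for Hybrid ASP). Suppose that
$n\geq2$ or $R=R_<$. A family is realized by a possibly infinite program in
$\Prog(n,R)$ iff it satisfies Access and Gluing.}
\medskip

The construction will be used again, so we state it separately. A \emph{trigger}
of an event $e$ is a possibly empty set $\gamma$ of events earlier than $e$ such
that $\gamma\cup\{e\}$ is a link.

\medskip
\textbf{Lemma 2.} \emph{Let $E$ be a set of events, $\N$ a set of links and $K$ an
index set. For $e\in E$ and $j\in K$ let $\T_{e,j}$ be a set of triggers of $e$.
Let $\lambda:E\to L$ give distinct labels to events at the same position. Then some
program in $\Prog(n,R)$ with $|L|(|K|+2)+2$ atoms realizes the family of all
histories $X\subseteq E$ such that}
\begin{enumerate}
\item[(i)] \emph{$X$ is accessible,}
\item[(ii)] \emph{$X$ includes no member of $\N$, and}
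\item[(iii)] \emph{for all $e\in X$ and $j\in K$, $X$ includes a member of
$\T_{e,j}$.}
\end{enumerate}

\emph{Proof.} The atoms are $g$, $z$, and $s_i,\bar s_i,w_{i,j}$ for $i\in L$ and
$j\in K$. Let $\rho(e)$ be the hybrid state at $\pos(e)$ containing all atoms
except $\bar s_{\lambda(e)}$ and the $s_i$ with $i\neq\lambda(e)$.

Let $\gamma=\{e_1,\dots,e_k\}$ be a trigger of $e$, listed in order of time, and
let $a$ be an atom. We define an instance $[\gamma,e,a]$ with head $a$, target
$\pos(e)$, and blocks $s_{\lambda(e_1)};\dots;s_{\lambda(e_k)}$ at the positions of
$e_1,\dots,e_k$. If $k<n$, it is stationary, with one further, empty, block at
$\pos(e)$. If $k=n$, it is advancing, and its step is in $R$ because
$\gamma\cup\{e\}$ is a link.

The program consists of the following. The rules in (2)--(4) are stationary of
arity $1$.
\begin{enumerate}
\item[(1)] A stationary fact $g$ at every position, and an advancing instance with
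head $g$ and one empty block from $p$ to $q$ whenever $(t(p),t(q))\in R$.
\item[(2)] $s_i\from not\ \bar s_i$ at the position of each event labelled $i$.
\item[(3)] $z\from s_i$, \ $\bar s_{i'}\from s_i$ \ and \ $w_{i',j}\from s_i$ at
every position, for all $i$, all $i'\neq i$ and all $j$.
\item[(4)] $z\from not\ z$ \ and \ $w_{i,j}\from not\ w_{i,j}$ at every position,
for all $i,j$.
\item[(5)] $[\gamma,e,\bar s_{\lambda(e)}]$ for each trigger $\gamma$ of $e$ with
$\gamma\cup\{e\}\in\N$.
\item[(6)] $[\gamma,e,w_{\lambda(e),j}]$ for each $\gamma\in\T_{e,j}$.
\end{enumerate}
For a history $X$ containing $e$, the instance $[\gamma,e,a]$ is active in
$\rho(X)$ iff $\gamma\subseteq X$. In (5) and (6), the head and the target
determine $e$.

Suppose $X$ satisfies (i)--(iii), and let $e\in X$. An instance that concludes an
atom missing from $\rho(e)$ at $\pos(e)$ comes from (2), (3) or (5). In the first
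two cases its body fails in $\rho(e)$. In the third it is inactive by (ii). So
$\rho(X)$ is closed. By (i), the instances (1) derive $g$ at all positions of $X$.
For each $e\in X$, (2) then derives $s_{\lambda(e)}$, and (3) derives the remaining
atoms of $\rho(e)$ other than the $w_{\lambda(e),j}$. Those are derived by (6),
because of (iii). So $\rho(X)$ is an answer set.

Conversely, let $M$ be an answer set and $p\in GP_J(M)$. Since $M$ is closed, $M_p$
contains $g$, $z$ and every $w_{i,j}$, and no instance of (4) is active. Since $M$
is founded, $z$ is derived by (3), so some $s_i$ is in $M_p$. This atom is derived
by (2). Hence $\bar s_i\notin M_p$, and there is an event $e$ at $p$ labelled $i$.
By (3), $M_p$ contains $\bar s_{i'}$ for all $i'\neq i$, so no other $s_{i'}$ is
derived. Thus $(p,M_p)=\rho(e)$.

It follows that $M=\rho(X)$ for a history $X$. Theorem 1 gives (i). If $X$ included
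a member of $\N$ with latest event $e$, then (5) would put $\bar s_{\lambda(e)}$
into $\rho(e)$. This gives (ii). Finally, for $e\in X$, an active instance
concluding $w_{\lambda(e),j}$ at $\pos(e)$ can only come from (6). This gives
(iii). $\square$

\medskip
\emph{Proof of Theorem 2.} Access and Gluing are unaffected by renaming, so they
are necessary by Theorem 1. Suppose $\F$ satisfies them. By the hypothesis on $n$
and $R$, the set $\{f\}$ is a trigger of $e$ whenever $t(f)<t(e)$.

Apply Lemma 2 with each event as its own label. Let $\N$ consist of the links that
are not allowed, and let $K$ be the power set of $E$. For $W\subseteq E$ put
\[
\T_{e,W}=\{\{f\}:f\in W,\ t(f)<t(e)\}
\]
if $W$ meets $Y_{<e}$ for every $Y\in\F$ containing $e$, and put
$\T_{e,W}=\{\emptyset\}$ otherwise.

If $e$ is enabled in $X$, then $X$ includes a member of each $\T_{e,W}$. If $e$ is
not enabled in $X$, then $W=E\setminus X$ meets all the sets $Y_{<e}$ in question,
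and $X$ includes no member of $\T_{e,W}$. So the program realizes the family of
accessible histories whose links are allowed and whose events are enabled. This
family includes $\F$ by Access, and it is included in $\F$ by Gluing. $\square$

\medskip
\textbf{Corollary 1.} \emph{For each finite $n\geq2$ there is a family that is
realized by a finite program in $\Prog(n,R_1)$ and by no program of arity less than
$n$.}
\medskip

\emph{Proof.} Take positions $c_0,\dots,c_n$ and $x_1,\dots,x_{n+1}$, where the
subscript is the time. Let $J=\{c_0\}$, with one event at each position. Let $\F$
consist of the histories that are accessible for $R_1$ and omit some $x_i$. Lemma 2
realizes it, with one label, $K=\emptyset$ and
$\N=\{\{x_1,\dots,x_{n+1}\}\}$.

Let $X$ be the set of all events. Each $X\setminus\{x_i\}$ is in $\F$. Hence every
event is enabled in $X$, and every set of at most $n$ events lies in a member of
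$\F$. Since $X\notin\F$, Gluing fails for $\Prog(n-1,R_<)$. $\square$

\medskip
If different states may look alike to an observer, only the splitting case of
Gluing remains. Call $\F$ an \emph{image} of a program if
$\F=\{\varphi(X):X\text{ is an answer set}\}$ for some position-preserving map
$\varphi$, not necessarily injective, defined on the states that occur in answer
sets.

\medskip
\textbf{Corollary 2.} \emph{Suppose that $|J|=1$, and that $n\geq2$ or $R=R_<$. A
family is an image of a program in $\Prog(n,R)$ iff it satisfies Access and
contains all pasts of its members.}
\medskip

\emph{Proof.} Necessity follows from Theorem 1, since every past of $\varphi(X)$ is
the image of a past of $X$. For sufficiency, take an event $(e,X)$ at $\pos(e)$ for
each $e\in X\in\F$, and put
\[
\F^*=\{Y\times\{X\}:X\in\F\text{ and }Y\text{ is a past of }X\}.
\]
This family satisfies Access. Consider a history that satisfies the hypotheses of
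Gluing for $\F^*$. Its initial event forms a link with each of its other events, so
it has the form $Y\times\{X\}$. Since its events are enabled, $Y$ is a past of $X$.
Thus $\F^*$ satisfies Gluing and is realized by Theorem 2. Forgetting the second
coordinate maps $\F^*$ onto $\F$. $\square$

\section{The Representation Theorem for Finite Programs}

The proof of Theorem 2 uses atoms indexed by all sets of events. We now determine
when finitely many rules suffice, even though $S$ and the answer sets may be
infinite. In this section \emph{$J$ is nonempty and all its positions have time
$0$}. Under Access, all other events then have positive time.

Let $e$ be a non-initial event of $\F$. A \emph{prelude} of $e$ is a history
$Y\in\F$ such that all events of $Y$ are earlier than $e$ and all links contained
in $Y\cup\{e\}$ are allowed. It is \emph{successful} if $Y\cup\{e\}\in\F$, and
\emph{failed} otherwise.

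A set $\mathcal{B}$ of failed preludes \emph{covers} a prelude $Y$ if every trigger
of $e$ contained in $Y$ is contained in some member of $\mathcal{B}$. Call
$\mathcal{B}$ \emph{independent} if it covers no successful prelude. The empty set
is independent, since $\emptyset$ is a trigger. The \emph{chromatic number}
$\chi(e)$ is the least number of independent sets whose union is the set of failed
preludes of $e$. It is $\infty$ if no finite number suffices. It depends only on
$\F$, $n$ and $R$.

Informally, a failed prelude does not conflict with $e$ but lacks something that
$e$ needs, and $\chi(e)$ counts the different things that can be lacking.

\medskip
\textbf{Theorem 3.} \emph{(The Representation Theorem for Finite Programs). Let $J$
be a nonempty set of positions of time $0$.}
\begin{enumerate}
\item[(a)] \emph{If a program in $\Prog(n,R)$ realizes $\F$, and the state assigned
to a non-initial event $e$ has $m<\infty$ atoms, then $\chi(e)\leq2^m-1$.}
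\item[(b)] \emph{Suppose that $n$ is finite and $t(S)$ is well-ordered. Then $\F$
is realized by a finite program in $\Prog(n,R)$ iff it satisfies Access and Gluing
and there are integers $\ell,d$ such that each position carries at most $\ell$
events and $\chi(e)\leq d$ for every non-initial $e$. In that case $\ell(d+2)+2$
atoms suffice.}
\end{enumerate}

\emph{Proof.} (a) Identify events with their states, and let $e=(p,\sigma)$. Give a
failed prelude $Z$ the color $D(Z\cup\{e\})_p$. The history $Z\cup\{e\}$ is closed
by Lemma 1(c), so the color is a subset of $\sigma$. All atoms of $Z$ are derived
in $D(Z)\subseteq D(Z\cup\{e\})$, yet $Z\cup\{e\}$ is not an answer set. So the
color is a proper subset of $\sigma$. It remains to show that each color class is
independent.

Suppose the class of color $\delta$ covers a successful prelude $Y$. We have
$D(Y\cup\{e\})_p=\sigma$. Take the first stage of this computation at which an atom
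$a\notin\delta$ is derived at $p$, and an instance that derives it then. The events
of $Y$ at the other sites of this instance form a trigger of $e$. This trigger lies
in a failed prelude $Z$ of color $\delta$, so the instance is active in
$Z\cup\{e\}$.

The instance is also ready in $D(Z\cup\{e\})$. At its sites other than $p$ this
holds because $Z$ is an answer set. If the instance is advancing, nothing more is
required. If it is stationary, then, since $p\notin J$, some atom had been derived
at $p$ before the chosen stage, as had all positive atoms of its last block. By the
choice of the stage, all these atoms lie in $\delta=D(Z\cup\{e\})_p$. So it is
ready in this case too. It follows that $a\in\delta$, a contradiction.

(b) A finite program has finitely many head atoms, say $m$. The conditions are then
necessary by Theorem 1 and part (a), with $\ell=2^m$ and $d=2^m-1$.

Conversely, assume the conditions. For each non-initial $e$, write its failed
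preludes as a union of independent sets
$\mathcal{B}_{e,1},\dots,\mathcal{B}_{e,d}$, some of which may be empty. Let
$\T_{e,j}$ consist of the triggers of $e$ that lie in no member of
$\mathcal{B}_{e,j}$. For initial $e$ put $\T_{e,j}=\{\emptyset\}$. Let $\N$ consist
of the links that are not allowed. With $\ell$ labels, Lemma 2 gives a program with
the stated number of atoms, and this program is finite because $n$ is finite. Let
$\F'$ be the family defined by (i)--(iii). We show that $\F'=\F$.

Let $X\in\F$. Then (i) and (ii) hold. If $e\in X$ is non-initial, both $X_{<e}$ and
$X_{<e}\cup\{e\}$ are pasts of $X$, so $X_{<e}$ is a successful prelude of $e$. No
$\mathcal{B}_{e,j}$ covers it, so it includes a member of each $\T_{e,j}$. Thus
$X\in\F'$.

Let $X\in\F'$. Its links are allowed, so by Gluing it suffices to prove that every
$e\in X$ is enabled in $X$. We use induction on $t(e)$. Initial events are enabled,
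since nothing precedes them. For non-initial $e$ put $Y=X_{<e}$. By the induction
hypothesis each event of $Y$ is enabled in $X$, and hence in $Y$. By Gluing,
$Y\in\F$, so $Y$ is a prelude of $e$. If it were failed, it would belong to some
$\mathcal{B}_{e,j}$. Then $Y$, and hence $X$, would include no member of
$\T_{e,j}$, contrary to (iii). So $Y\cup\{e\}\in\F$, and $e$ is enabled.
$\square$

\medskip
The theorem bounds the number of atoms logarithmically from below and, for fixed
$\ell$, linearly from above in terms of $\chi$. Section 4 shows that the lower
bound is attained. Linear growth also occurs. Let $R$ be $R_<$ or $R_1$. Take an
initial position $o$, positions $x_1,\dots,x_d$ of time $1$, and a position $q$ of
time $2$, each with one event. Let $\F$ consist of all histories without $q$,
together with the set of all events. Then $\chi(q)=d$, since a set of failed
preludes is independent iff its members all omit a common $x_i$. In any
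realization, choose for each atom at $q$ an instance that first derives it. Each
has at most one site of time $1$. With fewer than $d$ atoms at $q$, some $x_i$
would be unused. Deleting it would leave a closed and founded history outside $\F$.

Well-ordering cannot be dropped from (b). Let $R=R_<$, $J=\{o\}$ and
$S=\{o,q_1,q_2,\dots\}$, where $t(q_1)>t(q_2)>\dots>0$, with one event at each
position. For a nonprincipal ultrafilter $\mathcal{U}$ on $\{q_1,q_2,\dots\}$ put
\[
\F_{\mathcal{U}}=\{\{o\}\}\cup\{\{o\}\cup V:V\in\mathcal{U}\}.
\]
Access holds. So does Gluing, since a history in which some $q_i$ is enabled
includes a member of $\mathcal{U}$. The only failed prelude of $q_i$ is $\{o\}$,
and $\chi(q_i)=1$. However, there are $2^{2^{\aleph_0}}$ nonprincipal ultrafilters
on a countably infinite set \cite{Pos}. Up to the names of atoms there are only
$2^{\aleph_0}$ finite programs over $S$, and each realizes at most one of these
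families.

\section{An Application: Recognizing Families of Answer Sets}

Suppose we are given a list of intended answer sets and asked whether some program
has exactly these. In this section the input consists of a finite set $S$ with
integer times, a single initial position of time $0$, and a list $\M$ of subsets of
$At\times S$. We say that a program realizes $\M$ \emph{literally} if its family of
answer sets is $\M$.

\medskip
\textbf{Theorem 4.} \emph{Let $R$ be $R_<$ or $R_1$, and fix
$n\in\{2,3,\dots,\infty\}$.}
\begin{enumerate}
\item[(a)] \emph{If $n$ is finite, it is decidable in polynomial time whether a
program in $\Prog(n,R)$ realizes $\M$.}
\item[(b)] \emph{For $At=\{a_1,a_2\}$, it is NP-complete to decide whether a
program in $\Prog(n,R)$ over $At$ realizes $\M$ literally. The problem remains
NP-hard if the program may mention other atoms.}
\end{enumerate}

For the lower bound we encode graph coloring. Let $G$ be a finite simple graph with
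no isolated vertices and with edges $f_1,\dots,f_h$, where $h\geq1$. We use the
following positions:
\begin{itemize}
\item $c_i$ of time $i$ for $0\leq i\leq h+1$, where $J=\{c_0\}$;
\item a \emph{half-edge} $x_{i,v}$ of time $i$ for each end $v$ of each edge $f_i$;
\item $y$ of time $1$, and $q$ of time $h+2$.
\end{itemize}
Put $C_j=\{c_0,\dots,c_j\}$. Let $Q$ be a set consisting of half-edges and possibly
$y$. Call $Q$ \emph{admissible} if any two of its half-edges have the same edge or
the same vertex. Equivalently, its half-edges either all have the same vertex or
are the two halves of one edge. Call $Q$ \emph{decisive} if it contains $y$ or both
halves of an edge. Let $\F_G$ consist of
\begin{itemize}
\item the sets $C_j\cup Q$, where $0\leq j\leq h+1$ and $Q$ is admissible with all
times at most $j+1$;
\item the sets $C_{h+1}\cup Q\cup\{q\}$, where $Q$ is admissible and decisive.
\end{itemize}
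For $m\geq2$, obtain $\M_{G,m}$ from $\F_G$ by placing the atoms
$\sigma=\{a_1,\dots,a_m\}$ at $q$ and the single atom $a_1$ at every other
position.

\medskip
\textbf{Lemma 3.} \emph{Some program realizes $\M_{G,m}$ literally iff $G$ is
$(2^m-1)$-colorable. In that case a finite program in $\Prog(2,R_1)$ over $\sigma$
does so.}
\medskip

\emph{Proof.} Suppose a program exists, and regard it as a member of
$\Prog(\infty,R_<)$. For a vertex $v$, let $Z_v$ consist of $C_{h+1}$ and all
half-edges with vertex $v$. Both $Z_v$ and $Z_v\cup\{y,q\}$ are in $\F_G$, while
$Z_v\cup\{q\}$ is not. So $Z_v$ is a failed prelude of $q$.

For an edge $f_i=\{v,v'\}$, the set $C_{h+1}\cup\{x_{i,v},x_{i,v'}\}$ is a
successful prelude. Its two half-edges have the same time, so each trigger
contained in it lies in $Z_v$ or in $Z_{v'}$. Hence no independent set contains
both $Z_v$ and $Z_{v'}$. Thus $G$ is $\chi(q)$-colorable, and
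$\chi(q)\leq2^m-1$ by Theorem 3(a).

Conversely, let $\kappa$ be a proper coloring of $G$ whose colors are the proper
subsets of $\sigma$. Write $\top$ for the empty block. Take the following
instances, in which all blocks of advancing rules are empty.
\begin{enumerate}
\item[(1)] The fact $a_1$ at $c_0$, and advancing instances with head $a_1$ from
$c_j$ to every position of time $j+1$, for $0\leq j\leq h$.
\item[(2)] The stationary instances $a_2\from\top;\ not\ a_2$ at
$(x_{i,v},x_{i',v'})$, for $i<i'$ and $v\neq v'$.
\item[(3)] The stationary instances $a\from not\ a$ at $q$, for $a\in\sigma$.
\item[(4)] Advancing instances with head $a$ and target $q$, from $(y,c_{h+1})$ for
$a\in\sigma$, and from $(x_{i,v},c_{h+1})$ for $a\in\kappa(v)$.
\item[(5)] The stationary instances $a\from\top;\ b$ at $(x_{i,v},q)$, for
$a\in\sigma$ and $b\in\sigma\setminus\kappa(v)$.
\end{enumerate}
No instance of (2) or (3) is active in a closed history. By (1) and (2), the answer
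sets without $q$ are therefore exactly the sets $C_j\cup Q$ in the definition of
$\F_G$, with the atom $a_1$ at each position. An answer set containing $q$ extends
one of these, by Theorem 1. It has $j=h+1$ by (4), and its state at $q$ is $\sigma$
by (3). Every such extension is closed. It remains to show that all of $\sigma$ is
derived at $q$ iff $Q$ is decisive.

If $y\in Q$, then (4) derives $\sigma$. If $Q$ contains both halves of an edge
$\{v,v'\}$, then $\kappa(v)\neq\kappa(v')$, and we may assume that there is
$b\in\kappa(v)\setminus\kappa(v')$. Now (4) for $v$ derives $b$, and (5) for $v'$
derives $\sigma$. If $Q$ is not decisive, then either it is empty and nothing is
derived at $q$, or it consists of half-edges with one vertex $v$. In the latter
case (4) derives only $\kappa(v)\neq\sigma$, and no active instance of (5) becomes
ready. $\square$

\medskip
For the complete graph on $2^m-1$ vertices, this proof gives $\chi(q)=2^m-1$ with
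$m$ atoms at $q$. So the bound in Theorem 3(a) is attained.

\medskip
\emph{Proof of Theorem 4.} Call a history a \emph{candidate} if it consists of one
initial state, or is obtained by adding one state to a member of $\M$.

(a) By Theorem 2 we need only test Access and Gluing. Access is a reachability test
within each listed history. Suppose Gluing fails, and let $X$ be a smallest
counterexample. If $|X|>1$, delete a non-initial event of greatest time. The links
of the remaining history are allowed and its events are still enabled, so it
belongs to $\M$. Thus $X$ is a candidate. There are polynomially many candidates
formed from the states that occur in $\M$. Each has polynomially many links, since
$n$ is fixed. The hypotheses of Gluing can therefore be checked for all of them by
scanning $\M$.

(b) Over two atoms there are polynomially many candidates in all. A program over
$At$ realizes $\M$ literally iff every member of $\M$ is an answer set and no
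candidate outside $\M$ is an answer set. Indeed, deleting a latest non-initial
state from an answer set leaves a past. By Theorem 1, a smallest answer set outside
$\M$ would therefore be a candidate. For a program given as a list of instances,
this criterion can be checked in polynomial time.

Suppose $P$ realizes $\M$ literally. For each $M\in\M$, retain one instance that
first derives each element of $M$. For each candidate that is not closed, retain
one instance that witnesses this. Discard all other instances of $P$. The members
of $\M$ remain closed and founded. A candidate that was not closed is still not
closed, and one that was not founded is still not founded. So the retained
instances realize $\M$ literally. There are polynomially many of them, and each has
at most $|S|$ blocks over two atoms. This proves membership in NP.

Deciding 3-colorability is NP-complete for graphs of maximum degree at most $4$
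\cite{GJS}. Such a graph has only linearly many admissible sets, so $\M_{G,2}$ can
be listed in polynomial time. By Lemma 3, if $G$ is 3-colorable then a program in
$\Prog(2,R_1)$ over $At$ realizes $\M_{G,2}$ literally, and otherwise no program
does. $\square$

\medskip
Every family $\M_{G,2}$ is realizable up to renaming, by Lemma 3 with $m$ large.
The hardness in (b) thus comes from the small number of atoms in the state at $q$.

\section{Conclusion}

Splitting along time is a special case of a gluing law for Hybrid ASP. When $n\geq2$
or $R=R_<$, this law and accessibility characterize the families of answer sets of
the programs in $\Prog(n,R)$, up to renaming. For well-ordered time and initial
positions of time $0$, the finite programs are singled out by bounds on the number
of states per position and on a chromatic number. That number also explains why
literal realizability is NP-complete. We have not characterized the families of
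finite programs when time is not well-ordered or when initial positions occur after
time $0$. The ultrafilter example shows that the first of these cases needs a
further condition.

\end{document}
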